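# Symmetry breaking with $O(N\log N)$ copies per molecule and no auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a trained graph neural network over molecules leads to a mixed-integer program in which each molecule appears under many indexings of its atoms. Linear symmetry-breaking constraints remove some of these copies, but the lexicographic constraints in current use can leave exponentially many. This paper shows that a nearly linear number can be guaranteed. We consider connected $N$-node graphs with bounded degree and a bounded number of binary features, where the features record each node's degree. For fixed $\varepsilon\in(0,1)$ and all large $N$, we construct polynomially many linear inequalities under which every such graph has between $(1-\varepsilon)K$ and $(1+\varepsilon)K$ feasible copies, where $K=O(N\log N)$. Each inequality has coefficients $\pm1$ on a bounded number of the original variables, and no variable is added. The construction runs in randomized polynomial time and fails with probability at most $2^{-N}$. Its main idea is to use the indexing itself as memory for the data that auxiliary variables would otherwise hold. The polynomials have large degree, and we make no claim about solving time.

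## 1 Introduction

A trained graph neural network (GNN) can be embedded in a mixed-integer program (MIP) whose variables describe the input graph. Zhang et al. [1] use such programs to design molecules with optimal predicted properties. Since the prediction does not depend on how atoms are indexed, a molecule with $N$ atoms corresponds to as many as $N!$ solutions. To reduce this number, they add linear constraints on the existing variables and prove that every molecule keeps at least one solution. Their guarantee does not bound how many solutions remain, and Section 3.2 gives a tree that keeps $2^{N/3-3}$ or more.

The same question arises throughout graph search. Lexicographic constraints [2, 3] and breadth-first constraints [4] are compact but partial. Constraints that leave exactly one solution per graph have been computed for small $N$ [5, 6]. Codish, Janota and Stuckey [7] recently obtained much more precise compact constraints and measured their redundancy for up to 25 nodes. If auxiliary variables are allowed, one can encode the polynomial-time canonical labeling of bounded-degree graphs [8]. To our knowledge, no polynomial-size system in the original variables has been shown to leave subexponentially many copies of every molecule.

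A natural attempt is to delete solutions with random constraints. It meets two difficulties. First, a molecule $G$ has $N!/|\mathrm{Aut}(G)|$ copies, and $|\mathrm{Aut}(G)|$ ranges from $1$ to $2^{\Theta(N)}$, so no single deletion rate suits all molecules. Second, a constraint on a few variables usually treats two nearby copies alike, so the survivors can come in large clusters. Extra variables could fix both problems, by recording an automorphism and the parity symbols of an error-correcting code.

This paper shows that the choice of indexing can hold this information instead. We turn the indexing of any connected bounded-degree graph into a memory of $\Omega(N\log N)$ bits that short inequalities can read. We use the memory to give all molecules exactly the same number of well-separated copies, and then delete copies at random. For bounded degree and boundedly many features, the result is a polynomial-size system that leaves $(1\pm\varepsilon)K$ copies of every molecule, with $K=O(N\log N)$ (Theorem 2). The system depends on neither the GNN nor the chemical side constraints.

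**Paper structure:** Section 2 sets up the problem, builds the constraints, and proves the main theorems. Section 3 applies them to molecular design, and Section 4 lists limitations and open questions. The supporting proofs are in Appendix A.

## 2 Methodology

### 2.1 Definition of the search space

Let $[N]=\{0,1,\dots,N-1\}$, and fix integers $\Delta\ge2$ and $F$. The binary variables are the adjacencies $A_{u,v}$, the node features $X_{v,f}$, and the edge features $E_{u,v,f}$, for distinct $u,v\in[N]$ and $f\in[F]$. We assume that the formulation already enforces the following:

- $A$ and $E$ are symmetric in $u,v$, and $E_{u,v,f}\le A_{u,v}$.
- Every node $v$ has degree at most $\Delta$, and its features $X_v$ record this degree.

A *point* is an assignment with these properties. A *molecule* is an isomorphism class of connected points, where isomorphisms preserve all features. The points in the class are the *copies* of the molecule. We write $\mathcal N(v)$ for the neighbor set of $v$.

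Every constraint that we add is a *no-good inequality*
$$\sum_{x\in I_1}(1-x)+\sum_{x\in I_0}x\ \ge\ 1,$$
where $I_0,I_1$ are disjoint sets of the variables above.

Let $K$ be the desired number of copies per molecule. We assume $1\le K\le CN\ln N$ for a fixed $C$. Throughout, constants may depend on $\Delta,F,C$, and $N$ is sufficiently large in terms of these.

### 2.2 Symmetry handling

We describe constraints through tests. A *probe* at node $v$ returns $\mathcal N(v)$ and the features of $v$ and of its edges. A *local test* is a polynomial-time procedure that makes $O(1)$ adaptive probes and then accepts or rejects. It rejects whenever a quantity it needs is undefined. Property 1 below converts local tests into inequalities. We use five groups of tests, each of polynomial size.

**Setting aside free indexes.** Let $n=\lfloor N/(2\Delta)\rfloor$ and $R=N-n$. Algorithm 1 is a breadth-first search that leaves $n$ nodes without an index.

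> **Algorithm 1** Indexing with satellites
>
> **Input:** a connected graph $G$ with $N$ nodes and degrees at most $\Delta$.
>
> 1. Choose a node, give it index $0$, and mark it discovered.
> 2. For $v=0,1,2,\dots$, as long as some node has index $v$:
>    - (a) If fewer than $n$ satellites exist and $v$ has an undiscovered neighbor, choose one such neighbor, mark it discovered, and name it $v^*$. We call $v^*$ a *satellite* and $v$ its *host*.
>    - (b) Take all undiscovered neighbors of $v$ and, if it exists, of $v^*$. Mark them discovered and give them the smallest unused indexes, in any order.
>
> **Output:** $G$ with its nodes named $v$ or $v^*$. We call this a *frame* of $G$.

Giving the satellites the indexes $R,\dots,N-1$, in any order, turns a frame into a point. To recognize these points, define
$$o(u)=\begin{cases}u,&u<R,\\ \min\mathcal N(u),&u\ge R,\end{cases}\qquad\quad p(z)=\min_{u\in\mathcal N(z)}o(u)\quad(0<z<R).$$
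In a point, the hosts are the nodes $o(u)$ with $u\ge R$. Group **(T1)** requires:

1. No node is isolated, no two nodes $u,u'\ge R$ are adjacent, and $o$ is injective on $\{R,\dots,N-1\}$.
2. The function $p$ is nondecreasing, and $p(z)<z$.
3. If $p(z)<o(u)$ for some $u\ge R$, then $p(z)$ is a host.

**Using the indexing as memory.** Let $b=\lfloor\frac14\log_2N\rfloor$ and $Q=2^b$. A *word* is a string of $b$ bits, identified with an element of $\mathrm{GF}(Q)$. Each integer between $0$ and $2N$ fits in five words. Hence two indexes $u,v$, viewed in $\mathrm{GF}(Q)^5$, have an inner product $\langle u,v\rangle$, which is a word.

Let $m=\lfloor n/16\rfloor$, and let $o_j=o(R+j)$ for $j\in[n]$. The *memory* of a point consists of the $4m$ words
$$w_j=\langle o_{2j},o_{2j+1}\rangle,\qquad j\in[4m].$$
Each word can be read with two probes. Group **(T2)** selects one order of the satellites for each memory content:

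1. For $j\in[4m]$ and distinct $i,i'\in\{2j,\dots,n-1\}$, if $\langle o_i,o_{i'}\rangle=w_j$, then $(o_{2j},o_{2j+1})\le(o_i,o_{i'})$ lexicographically.
2. $o_{8m}<o_{8m+1}<\dots<o_{n-1}$.

We divide the memory into four *regions* of $m$ words each.

**Equalizing the molecules.** Let $d_v$ be the number of choices in part (a) of step $v$, with $d_v=1$ if no satellite is created. Let $c_v$ be the number of nodes indexed in part (b). Then $\lambda_v=d_v\,c_v!$ is determined by the frame and divides $D=\Delta!\,(2\Delta)!$.

A *certificate* for a frame consists of an automorphism of the graph and a counter in $[D/\lambda_v]$ for each $v\in[R]$. The automorphism must preserve features, but need not preserve the set of satellites. Group **(T3)** requires regions 1 and 2 to encode a certificate, in the format provided by Lemma 3.

**Separating the copies.** Region 3 holds $g=\lfloor m/48\rfloor$ unrestricted *blocks* of 48 words each. A block takes $W=Q^{48}\ge N^{11}$ values.

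Describe the frame by a string with one fixed-length record for each possible name $v$ or $v^*$. The record states whether the name is used and, if so, lists the names of its neighbors in order, together with its node and edge features. Append regions 1–3 to get a string of $\ell=\Theta(N)$ words. Append region 4 to get a string $y$ of $L=\ell+m$ words. Every word of $y$ can be read with $O(1)$ probes.

Group **(T4)** requires the leftover words of region 3 to be zero and $y$ to satisfy the parity checks of Property 3. We call $y$ the *codeword* of the point. Its words are written $y_j$ and its blocks $y[i]$.

**Deleting copies at random.** Let $k$ be a constant, fixed in the proof of Theorem 1. For $\tau=(i_1,i_2,j_1,\dots,j_k)\in[g]^2\times[L]^k$, the *pattern* of $y$ at $\tau$ is
$$\big(\tau,\ y[i_1],\ y[i_2],\ y_{j_1},\dots,y_{j_k}\big).$$
Each codeword has $J=g^2L^k$ patterns, and there are $JW^2Q^k=N^{O(1)}$ possible patterns. Put
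$$M=ND^RW^g,\qquad q=(K/M)^{1/J}.$$
Declare each possible pattern *allowed* with probability $q$, independently. Group **(T5)** requires all patterns of $y$ to be allowed.

### 2.3 Theoretical guarantee

We begin with three properties on which the construction relies.

**Property 1.** *Any $N^{O(1)}$ local tests can be converted in polynomial time into $N^{O(1)}$ no-good inequalities, each on $O(1)$ variables, that accept the same points.*

**Property 2.** *If $P\subseteq[N]$ and $|P|\ge n/2$, then every word equals $\langle u,v\rangle$ for some distinct $u,v\in P$.*

**Property 3.** *There are a constant $\delta>0$ and a polynomial-time constructible set of parity checks on $L$ words, each involving $O(1)$ words, with the following properties. Every choice of the first $\ell$ words extends to exactly one solution, and distinct solutions differ in at least $\delta L$ words.*

The next lemmas describe the effect of the deterministic groups (T1)–(T4). The properties and lemmas are proved in Appendix A.

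**Lemma 1.** *Every run of Algorithm 1 discovers all nodes and creates exactly $n$ satellites. A point satisfies (T1) if and only if it is connected and arises from a frame by ordering the satellites. The point determines both the frame and the order.*

**Lemma 2.** *For every frame and every string of $4m$ words, exactly one order of the satellites satisfies (T2) and has this string as its memory.*

**Lemma 3.** *There is a group (T3) of $N^{O(1)}$ local tests that reads only the frame and regions 1 and 2, such that for every frame the accepted contents of these regions are in bijection with its certificates.*

**Lemma 4.** *Every molecule has exactly $M$ copies satisfying (T1)–(T4). Their codewords differ pairwise in at least $\delta L$ words. For a uniformly chosen one of these copies, the $g$ blocks are independent and uniform.*

It remains to analyze the random group (T5).

**Theorem 1.** *Fix $\Delta,F,C$. For a suitable constant $k$, all large $N$, and $1\le K\le CN\ln N$, groups (T1)–(T5) give $N^{O(1)}$ no-good inequalities on $O(1)$ variables each. Every feasible point is connected. For each molecule $G$, the number $Z_G$ of feasible copies has mean $K$, and*
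$$\Pr\big[\,|Z_G-K|\ge\varepsilon K\,\big]\le4e^{-\varepsilon^2K/6}\qquad\text{for all }0<\varepsilon\le1 .$$

*Proof.* The size bound follows from Property 1, and connectivity follows from Lemma 1. Let $\mathcal Y$ be the set of $M$ codewords that Lemma 4 assigns to $G$. A codeword *survives* if all its patterns are allowed. This has probability $q^J=K/M$, so $\mathbb E Z_G=K$.

Since $g\ln W=\Omega(N\ln N)$ and $ND^R=2^{O(N)}$, we have $M\le W^{2g}$. We can also choose a constant $B$, and then a constant $k$, such that
$$2e^{K}W^{-Bg/4}\le e^{-K},\qquad (B+1)(1-\delta)^k\le\tfrac1{64}.\tag{1}$$

For $S\subseteq\mathcal Y$, let $S[i]=\{y'[i]:y'\in S\}$. For $y\in\mathcal Y$, define
$$a(y,S)=\big|\{i\in[g]:y[i]\in S[i]\}\big|,\qquad \mathrm{ex}(S)=\sum_{i\in[g]}\big(|S|-|S[i]|\big).$$
Thus $\mathrm{ex}(S)$ counts repeated block values, and $\mathrm{ex}(S\cup\{y\})=\mathrm{ex}(S)+a(y,S)$ for $y\notin S$. Call $S$ *light* if $\mathrm{ex}(S)\le Bg$. Subsets of light sets are light.

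*Step 1: adding a codeword to a light set.* Let $S$ be light, let $y\notin S$, and put $a=a(y,S)$. Let $\gamma$ be the fraction of the $J$ patterns of $y$ that are also patterns of some member of $S$. We bound $\gamma$ in two ways.

A shared pattern has both $i_1$ and $i_2$ among the $a$ repeated blocks, so $\gamma\le(a/g)^2$.

By Lemma 4, a single $y'\in S$ shares at most a fraction $(a(y,\{y'\})/g)(1-\delta)^k$ of the patterns of $y$. In block $i$, any one value is taken by at most $1+|S|-|S[i]|$ members of $S$. Therefore
$$\sum_{y'\in S}a(y,\{y'\})\le g+\mathrm{ex}(S)\le(B+1)g,$$
and (1) gives $\gamma\le1/64$.

The geometric mean of the two bounds gives $\gamma\le a/(8g)$. Since $M/K\le W^{2g}$,
$$\Pr[y\text{ survives}\mid S\text{ survives}]=\Big(\frac KM\Big)^{1-\gamma}\le\frac KM\,W^{a/4}.\tag{2}$$

*Step 2: a moment bound.* Let $S$ be light with $|S|\le N^2$. Using (2), the independence of the blocks, $g\le N$ and $W\ge N^{11}$, we get
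$$\begin{aligned}\sum_{y\notin S}\Pr[y\text{ survives}\mid S\text{ survives}]\,W^{a(y,S)/4}
&\le\frac KM\sum_{y\in\mathcal Y}W^{a(y,S)/2}\\
&\le K\big(1+|S|W^{-1/2}\big)^g\le K\exp(N^{-5/2}).\end{aligned}$$

Let $\mathcal S_t$ be the family of $t$-element sets whose proper subsets are all light. In each of the $t!$ orderings of such a set, every proper prefix is light. We sum over ordered tuples and apply the last inequality to one element at a time, starting from the last. For $t\le N^2$ this gives
$$\sum_{S\in\mathcal S_t}\Pr[S\text{ survives}]\,W^{\mathrm{ex}(S)/4}\le\frac{K^t\exp(tN^{-5/2})}{t!}\le\frac{2K^t}{t!}.\tag{3}$$

*Step 3: the upper tail.* Let $t=\lceil\varepsilon K/2\rceil\le N^2$, and suppose $Z_G\ge(1+\varepsilon)K$.

*Case 1:* Some surviving set of size at most $t$ is not light. A minimal such set lies in $\mathcal S_j$ for some $j\le t$ and has $\mathrm{ex}(S)>Bg$. By (3) and (1), this case has probability at most
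$$\sum_{j\le t}\frac{2K^j}{j!}\,W^{-Bg/4}\le e^{-K}.$$

*Case 2:* Every surviving set of size $t$ is light. Then the number of surviving members of $\mathcal S_t$ is
$$\binom{Z_G}{t}\ge\frac{(Z_G-t+1)^t}{t!}\ge\frac{(1+\varepsilon/2)^tK^t}{t!}.$$
By (3) and Markov's inequality, this case has probability at most $2(1+\varepsilon/2)^{-t}\le2e^{-\varepsilon^2K/6}$. Here we used $\ln(1+\varepsilon/2)\ge\varepsilon/3$.

*Step 4: the lower tail.* We use Janson's inequality [9]. Suppose the elements of a finite set are selected independently, and $Z$ counts the members of a given family of subsets that are fully selected. Let $\bar\Delta$ be the sum, over all ordered pairs of intersecting members including equal pairs, of the probability that both are fully selected. Then
$$\Pr[Z\le\mathbb EZ-s]\le\exp\big(-s^2/(2\bar\Delta)\big)\qquad\text{for }0\le s\le\mathbb EZ.$$

Apply this to the pattern sets of the codewords. Distinct codewords $y,y'$ can share a pattern only if $a(y,\{y'\})\ge1$. Singletons are light, so (2) gives
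$$\bar\Delta\le K+K^2\sum_{a\ge1}\binom ga W^{-a}W^{a/4}=K+K^2\big((1+W^{-3/4})^g-1\big)\le2K .$$
Hence $\Pr[Z_G\le(1-\varepsilon)K]\le e^{-\varepsilon^2K/4}$. Adding this to the two bounds of Step 3 proves the theorem. $\square$

Taking $K$ proportional to the logarithm of the number of molecules gives the main result.

**Theorem 2.** *Fix $\Delta$, $F$ and $\varepsilon\in(0,1)$, and let*
$$K=6(\Delta+2)\,\varepsilon^{-2}N\ln N.$$
*There is a constant $s$ such that, for all large $N$, the search space of Section 2.1 admits a system of at most $N^s$ no-good inequalities, each on at most $s$ of the original variables, for which:*

1. *every feasible point is connected;*
2. *every molecule has between $(1-\varepsilon)K$ and $(1+\varepsilon)K$ feasible copies.*

*A randomized polynomial-time algorithm outputs such a system with probability at least $1-2^{-N}$.*

*Proof.* A probe has at most $2^{F(\Delta+1)}N^\Delta$ possible answers, so there are at most $N^{(\Delta+1)N}$ molecules. By Theorem 1, each violates the second statement with probability at most $4N^{-(\Delta+2)N}$. A union bound shows that the system fails with probability at most $4N^{-N}$.

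The algorithm flips one coin for each possible pattern and applies Property 1. Rounding $q$ to $N^2$ binary digits changes the failure probability by at most $N^{O(1)}2^{-N^2}$. $\square$

*Remark:* The degree feature is needed only to keep the inequalities short. Without it, a probe at $v$ can be described by all $N-1$ variables $A_{v,u}$. Both theorems then hold with $O(N)$ variables per inequality.

### 2.4 Connection & Difference to the symmetry-breaking literature

The constraints in [1–3, 5, 7] compare a solution with some of its permuted forms and keep the lexicographically better one. Our constraints do not try to identify a best copy. They control how many copies remain. Heule's redundancy ratio [6] measures this number on average over isomorphism classes, and Theorem 2 bounds it for every molecule.

Anders, Brenner and Rattan [10] show that generating complete symmetry-breaking constraints for general graphs in polynomial time would put graph isomorphism in coNP. This does not conflict with our result, which concerns bounded degree and leaves more than one copy.

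Several ingredients are borrowed. Counting copies together with automorphisms, and then hashing, is the standard way to apply the Goldwasser–Sipser protocol [11] to graph non-isomorphism. Random constraints are used to thin solution sets in [12, 13]. These methods use explicit witnesses or long parity constraints, whose usual compact encodings need auxiliary variables.

Storing information in the order of items comes from implicit data structures [14], where a pair of items carries one bit. Lemma 2 needs $\Theta(\log N)$ bits per pair and a locally checkable, unique order for each content. For the first requirement we use the inner product, as in Chor and Goldreich [15]. We also use expander codes [16] and a rank directory [17].

The new steps are the construction of this memory inside an adjacency matrix, the certificate format that fits in it, and the concentration bound for constraints of bounded length.

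## 3 Application to molecular design

### 3.1 Mixed-integer optimization formulation for molecular design

The formulation of Zhang et al. [1], with exactly $N$ heavy atoms, fits Section 2.1 with $\Delta=4$. Double and triple bonds are edge features, and their constraints (C12) and (C14) record the degree.

To use Theorem 2, remove the constraints that depend on the indexing: (C5), (C26), (C27), and the equation $A_{0,1}=1$ in (C1). Then add our system, which also takes over the task of enforcing connectivity.

**Corollary 1.** *Fix a system as in Theorem 2. Take any isomorphism-invariant objective and side constraints, and let $\mathcal F\ne\emptyset$ be the set of molecules that satisfy the side constraints. Then:*

1. *the optimal value over the feasible points equals the optimal value over $\mathcal F$;*
2. *the number of feasible points lies between $(1-\varepsilon)K|\mathcal F|$ and $(1+\varepsilon)K|\mathcal F|$;*
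3. *a uniformly random feasible point represents each member of $\mathcal F$ with probability within a factor $\frac{1+\varepsilon}{1-\varepsilon}$ of $1/|\mathcal F|$.*

*Proof.* The side constraints keep either all copies of a molecule or none, and the objective is constant on these copies. Apply Theorem 2 to each member of $\mathcal F$. $\square$

One system therefore serves all permutation-invariant GNNs, including those trained after it is drawn. If the objective is fixed in advance and a small risk is acceptable, $K$ can be a constant. By Theorem 1, a given optimal molecule is then lost with probability at most $4e^{-K/6}$, and the expected number of feasible points is $K|\mathcal F|$.

### 3.2 Counting feasible structures: comparison with lexicographic constraints

The three symmetry-breaking constraints of [1] are as follows.

- **(S1)** Each node $v>0$ has a neighbor with a smaller index.
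- **(S2)** Node $0$ minimizes a chosen function of the node features.
- **(S3)** For $1\le v\le N-2$, the set $\mathcal N(v)\setminus\{v+1\}$ is lexicographically at most $\mathcal N(v+1)\setminus\{v\}$. Sets are sorted increasingly and padded with $N$.

**Lemma 5.** *For every $N\ge9$ divisible by $3$, there is an $N$-node tree of maximum degree $3$ with at least $2^{N/3-3}$ copies satisfying (S1)–(S3). This holds for any features and any function in (S2).*

The tree is the carbon skeleton of an alkane. Thus, with the same variables, Theorem 2 lowers the worst-case number of copies from exponential to $O(N\log N)$.

## 4 Discussion & Conclusion

For connected graphs with bounded degree and boundedly many features, polynomially many linear inequalities in the original variables can leave only $O(N\log N)$ copies of each graph while losing none. They can also make the number of copies almost equal across graphs, whatever their automorphism groups. Since no-good inequalities are clauses, the same result holds for satisfiability encodings.

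**Limitations.** The exponent $s$ and the threshold on $N$ are far too large for practical use. We report no experiments, and fewer feasible solutions need not mean a smaller branch-and-bound tree. The algorithm does not certify that its output is correct. We do not reach one copy per molecule, and we do not treat unbounded degree.

**Future work.** The main open question is whether one copy per molecule can be reached in polynomial size without auxiliary variables. We know of no lower bound that makes $N\log N$ necessary. Other directions are a deterministic construction, a small exponent, and an extension to all graphs.

## References

[1] S. Zhang, J. S. Campos, C. Feldmann, D. Walz, F. Sandfort, M. Mathea, C. Tsay, and R. Misener. Optimizing over trained GNNs via symmetry breaking. In *NeurIPS*, 2023.

[2] M. Codish, A. Miller, P. Prosser, and P. J. Stuckey. Constraints for symmetry breaking in graph representation. *Constraints*, 24, 2019.

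[3] S. Zhang and R. Misener. Beyond adjacency: Graph encoding with reachability and shortest paths. arXiv:2509.20247, 2025.

[4] V. Moklev and V. Ulyantsev. BFS enumeration for breaking symmetries in graphs. arXiv:1804.02273, 2018.

[5] A. Itzhakov and M. Codish. Breaking symmetries in graph search with canonizing sets. *Constraints*, 21, 2016.

[6] M. J. H. Heule. Optimal symmetry breaking for graph problems. *Mathematics in Computer Science*, 13, 2019.

[7] M. Codish, M. Janota, and P. J. Stuckey. Compact partial symmetry breaking for graph search problems. arXiv:2609.21555, 2026.

[8] L. Babai and E. M. Luks. Canonical labeling of graphs. In *STOC*, 1983.

[9] S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1, 1990.

[10] M. Anders, S. Brenner, and G. Rattan. The complexity of symmetry breaking beyond lex-leader. In *CP*, 2024.

[11] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.

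[12] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[13] C. P. Gomes, A. Sabharwal, and B. Selman. Model counting: A new strategy for obtaining good bounds. In *AAAI*, 2006.

[14] J. I. Munro. An implicit data structure supporting insertion, deletion, and search in $O(\log^2n)$ time. *Journal of Computer and System Sciences*, 33, 1986.

[15] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17, 1988.

[16] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.

[17] G. Jacobson. Space-efficient static trees and graphs. In *FOCS*, 1989.

## A Theoretical guarantee: supplementary

### A.1 Proofs of properties

**Proof of Property 1.** Consider a possible answer to a probe at $v$, with neighbor set $V'$. Its node features state that $v$ has degree $|V'|$. A point therefore gives this answer if and only if $A_{v,u}=1$ for all $u\in V'$, and the features of $v$ and of these edges take the stated values. This condition fixes $O(1)$ variables.

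A local test is a decision tree of depth $O(1)$ with $O(N^\Delta)$ branches at each probe, so it has $N^{O(1)}$ leaves. Reaching a leaf is equivalent to $O(1)$ variables taking prescribed values. For each rejecting leaf whose prescriptions are consistent, add the no-good inequality that excludes them. $\square$

**Proof of Property 2.** Let $\chi$ be a nontrivial additive character of $\mathrm{GF}(Q)$. The matrix $(\chi(\langle u,v\rangle))$, indexed by $\mathrm{GF}(Q)^5$, has orthogonal rows of norm $Q^{5/2}$. Hence
$$\Big|\sum_{u,v\in P}\chi(\langle u,v\rangle)\Big|\le Q^{5/2}|P|.$$
Averaging over all characters shows that, for any word $w$, at least $|P|^2/Q-Q^{5/2}|P|$ pairs in $P\times P$ have inner product $w$. We have $|P|/Q=\Omega(N^{3/4})$ and $Q^{5/2}\le N^{5/8}$. The number of such pairs thus exceeds $|P|$, so one of them has $u\ne v$. $\square$

**Proof of Property 3.** Expander codes [16] give the following. For every $\eta>0$ there are $\delta>0$ and $c$ such that, for all large $L$, one can construct in polynomial time a binary matrix with $L$ columns, at most $\eta L$ rows, and at most $c$ ones per row, whose kernel has no nonzero vector of weight below $\delta L$. Lengths between those of the explicit family are obtained by deleting columns.

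Since $m=\Theta(N)$ and $L=\Theta(N)$, we can choose a constant $\eta$ with $\eta L\le m$. The kernel then has dimension at least $\ell$. Find a set of free coordinates by Gaussian elimination, and add rows of weight one that set all but $\ell$ of them to zero. Reorder the columns so that the remaining free coordinates come first.

Apply these checks separately to each of the $b$ bit positions of the words. The first $\ell$ words then extend uniquely. Two distinct solutions differ in some bit position, and hence in at least $\delta L$ words. $\square$

### A.2 Proofs of lemmas

**Proof of Lemma 1.** When the algorithm stops, all neighbors of discovered nodes are discovered. Since $G$ is connected, every node is discovered. Suppose that fewer than $n$ satellites were created. Then every step that discovers a node creates a satellite, and it discovers at most $2\Delta-1$ nodes. This gives $N\le1+(n-1)(2\Delta-1)<2\Delta n\le N$, a contradiction.

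*Frames satisfy (T1).* By the end of step $v$, all neighbors of $v$ and $v^*$ are discovered. The satellite $v^*$ is undiscovered before step $v$, so it is adjacent neither to a node of index less than $v$ nor to an earlier satellite. Hence the satellites are pairwise nonadjacent and $o(v^*)=v$, which gives condition 1.

In the same way, a node $z$ indexed in step $v$ has $p(z)=v<z$. Indexes are assigned in increasing order, which gives condition 2.

If $p(z)<o(u)$ for a satellite $u$, then step $p(z)$ began with fewer than $n$ satellites and discovered a node. It therefore created a satellite, which gives condition 3.

*Points satisfying (T1) come from frames.* Run the algorithm on the point, starting at node $0$. We show by induction that its choices can reproduce the given indexes below $R$, so that the nodes discovered before step $v$ are
$$\{0\}\ \cup\ \{0<z<R:p(z)<v\}\ \cup\ \{u\ge R:o(u)<v\}.$$
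For $v<R$, this set contains $v$ by condition 2. An undiscovered neighbor $u\ge R$ of $v$ has $o(u)=v$, and an undiscovered neighbor $z<R$ has $p(z)=v$.

*Case 1:* $v$ is a host. Exactly one $u\ge R$ has $o(u)=v$. It is undiscovered, so fewer than $n$ satellites exist, and we choose $v^*=u$. By condition 1, the remaining undiscovered neighbors of $v$ and $v^*$ are exactly the nodes $z$ with $p(z)=v$.

*Case 2:* $v$ is not a host. Its undiscovered neighbors are exactly the nodes $z$ with $p(z)=v$. If fewer than $n$ satellites exist, then some $u\ge R$ has $o(u)>v$, and condition 3 shows that there is no such $z$. So no satellite is created.

In both cases, condition 2 shows that the nodes with $p(z)=v$ carry the smallest unused indexes, and part (b) can assign them. This completes the induction. After step $R-1$ every node is discovered, so the point is connected and comes from a frame.

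Finally, the frame and the order are recovered from the point by naming each $u\ge R$ as $o(u)^*$. $\square$

**Proof of Lemma 2.** An order of the satellites is the same as a list $o_0,\dots,o_{n-1}$ of the hosts. Suppose that $o_0,\dots,o_{2j-1}$ have been chosen, where $j<4m$. At least $n-8m\ge n/2$ hosts remain. By Property 2, some pair of distinct remaining hosts has the prescribed inner product $w_j$.

The first condition of (T2) says precisely that $(o_{2j},o_{2j+1})$ is the smallest such pair. So there is exactly one choice for each $j$. The second condition then fixes the order of the remaining hosts. $\square$

**Proof of Lemma 3.** Identify the name $v^*$ with the integer $N+v$. A probe to the frame by name can be simulated by $O(1)$ probes to the point, because the satellite of $v$ is the neighbor $u\ge R$ with $o(u)=v$. We may therefore work in the frame. Number the neighbors of each node in increasing order of name.

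The format consists of four tables at fixed addresses. Entries of constant size are packed into words. All unused bits and entries are required to be zero.

*Counters.* For each $v\in[R]$, store an integer in $[D]$ and test that it is less than $D/\lambda_v$. This test is local. Indeed, $c_v$ counts the nodes $z$ with $p(z)=v$, all of which are adjacent to $v$ or $v^*$. For a host, $d_v-1$ counts those among them that are adjacent to $v$.

*Landmarks.* Choose a constant $r$ with $5N/(r+1)\le m$. Store one bit per name, indicating a set $U$ of nodes. Test that a node lies in $U$ if and only if no node of smaller name within distance $2r$ lies in $U$. By induction on names, exactly one set passes these tests.

Every node is within distance $2r$ of $U$. The balls of radius $r$ around the members of $U$ are disjoint, and each has at least $r+1$ nodes by connectivity. Hence $|U|\le N/(r+1)$.

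For each word of this bit vector, also store the number of ones in the preceding words. Test that the first count is zero and that consecutive counts are consistent. The counts are then unique. Both $|U|$ and the rank of any member of $U$ can be read with $O(1)$ probes.

*Images.* For each $x\in U$, store the name $\beta(x)$ of a node, at the position given by the rank of $x$.

*Neighbor maps.* For each node $x$, store a permutation $\sigma_x$ of $[\deg x]$.

The images take at most $5|U|\le m$ words and occupy region 2. The other tables take $O(N)$ bits, which is $o(m)$ words, and occupy region 1.

We now decode a map $\alpha$ from the tables. For a node $x$, take the lexicographically first shortest path $x_0,\dots,x_j=x$ from $U$ to $x$, so that $j\le2r$. Put $x'_0=\beta(x_0)$. If $x_{i+1}$ is neighbor number $t$ of $x_i$, let $x'_{i+1}$ be neighbor number $\sigma_{x_i}(t)$ of $x'_i$. Set $\alpha(x)=x'_j$. This takes $O(1)$ probes. Add the following tests:

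1. Distinct nodes have distinct images under $\alpha$.
2. The nodes $x$ and $\alpha(x)$ have the same degree and features.
3. If $z$ is neighbor number $t$ of $x$, then $\alpha(z)$ is neighbor number $\sigma_x(t)$ of $\alpha(x)$, and the two edges have the same features.

If these tests pass, $\alpha$ is a bijection of a finite graph that maps edges to edges and preserves features, so it is an automorphism. It determines the last two tables, since $\beta=\alpha|_U$ and test 3 determines each $\sigma_x$. Conversely, the tables obtained in this way from any automorphism decode to that automorphism and pass the tests. The accepted contents are therefore in bijection with the certificates. $\square$

**Proof of Lemma 4.** Fix a graph $G$ representing the molecule. If Algorithm 1 makes every choice uniformly at random, a given run has probability $N^{-1}\prod_{v\in[R]}\lambda_v^{-1}$. These probabilities sum to one, so
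$$\sum_{\text{runs}}\ \prod_{v\in[R]}\frac D{\lambda_v}=ND^R .$$

A run is determined by the names that it gives to the nodes, and the rules of the algorithm are invariant under isomorphism. The runs that produce a given frame thus correspond to the isomorphisms from $G$ to that frame. There are $|\mathrm{Aut}(G)|$ of these. Consequently,
$$\sum_{\text{frames of }G}|\mathrm{Aut}(G)|\prod_{v\in[R]}\frac D{\lambda_v}=ND^R .$$

The left side counts the pairs consisting of a frame and a certificate. By Lemma 3, these pairs correspond to the accepted choices of a frame and regions 1 and 2. For each of them, the blocks can be chosen freely in $W^g$ ways. Property 3 then determines region 4, and Lemmas 1 and 2 give exactly one point with this frame and memory. Distinct choices give distinct points.

There are therefore $M=ND^RW^g$ copies, and their blocks are independent and uniform. A codeword determines the frame and the memory, so distinct copies have distinct codewords. Property 3 gives the distance bound. $\square$

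**Proof of Lemma 5.** Take a path with $N/3$ nodes, called the spine, and attach a pendant path of two nodes to each spine node. Root this tree at any node permitted by (S2). Order the children of every node so that leaves come last, and index the tree breadth-first. Then (S1) and (S2) hold.

To check (S3), let $v\ge1$. The sorted list for $v$ starts with its parent. If $v+1$ has a different parent, then that parent is larger, and every entry of the list for $v+1$ exceeds the parent of $v$.

Suppose instead that $v$ and $v+1$ have the same parent. If $v$ has a child, its first child is smaller than every child of $v+1$ and smaller than $N$. If $v$ is a leaf, so is $v+1$, and the two lists agree. Hence (S3) holds in all cases.

At least $N/3-3$ interior spine nodes have a spine node as their parent. Each of them has two children, neither of which is a leaf. One child has a subtree of two nodes, and the other has a subtree of at least three nodes. Order these two children freely, and fix the orders at all other nodes. The choices can be recovered from the adjacency matrix by descending from the root and comparing subtree sizes. They therefore give at least $2^{N/3-3}$ distinct copies. $\square$
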